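# DENSE ORBITS OF THE MODIFIED GRADIENT PROJECTION ALGORITHM FOR INCONSISTENT VARIATIONAL INEQUALITY AND FIXED POINT PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu and Cui gave three half-space algorithms for a monotone variational inequality and a fixed point problem, assuming that the two have a common solution. We show that without this assumption the iterates can be dense in the whole space. For their second algorithm with constant step size, in any nonzero separable 2-uniformly convex and uniformly smooth Banach space, continuous data with a dense orbit exist if and only if the relaxation parameters satisfy $\sum(1-\alpha_n)=\infty$. The data we construct depend on the parameters. Their two solution sets are nonempty and arbitrarily close, and almost every starting point on every ray from the origin has a dense orbit. In separable Hilbert spaces we obtain such examples, with a strict contraction as the mapping, for all three algorithms with constant step size and weight.

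*2020 Mathematics Subject Classification:* 47J25, 47H05, 47H09, 37D30.

*Keywords:* Variational inequality, relatively nonexpansive mapping, half-space projection, inconsistent problem, dense orbit.

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Banach space $E$, and let $A:E\to E^*$. We write $VI(C,A)$ for the set of $x^*\in C$ with

$$\langle x-x^*,Ax^*\rangle\ge0,\quad\forall x\in C, \tag{1.1}$$

and $F(T)$ for the fixed point set of a mapping $T$. The remaining notation is recalled in Section 2.

Nakajo [12] approximated a point of $VI(C,A)\cap F(T)$ by projecting the initial point onto an intersection of two convex sets. Liu and Cui [10] replaced this projection by the cheaper step

$$x_{n+1}=J^{-1}\big(\alpha_nJx_n+(1-\alpha_n)J\Pi_{C_n}x_n\big),\qquad \alpha_n\in[0,1], \tag{1.2}$$

where $C_n$ is given by one affine inequality. Their three choices of $C_n$, numbered 3.1–3.3 in [10], are as follows. Each comes with a stopping test that can be met only at a common solution.

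**Algorithm 1.1**

$$\begin{cases}y_n=\Pi_CJ^{-1}(Jx_n-\lambda_nAx_n),\quad z_n=Ty_n,\\ C_n=\{u\in E:\phi(u,z_n)\le\phi(u,x_n)-\phi(y_n,x_n)-2\lambda_n\langle y_n-u,Ax_n-Ay_n\rangle\}.\end{cases}$$

**Algorithm 1.2**

$$\begin{cases}y_n=\Pi_CJ^{-1}(JTx_n-\lambda_nATx_n),\\ C_n=\{u\in E:\phi(u,y_n)\le\phi(u,x_n)-\phi(y_n,Tx_n)-2\lambda_n\langle y_n-u,ATx_n-Ay_n\rangle\}.\end{cases}$$

**Algorithm 1.3**

$$\begin{cases}y_n=\Pi_CJ^{-1}(Jx_n-\lambda_nAx_n),\quad z_n=J^{-1}(\beta_nJTx_n+(1-\beta_n)Jy_n),\\ C_n=\{u\in E:\phi(u,z_n)\le\phi(u,x_n)-(1-\beta_n)[\phi(y_n,x_n)+2\lambda_n\langle y_n-u,Ax_n-Ay_n\rangle]\}.\end{cases}$$

The second algorithm admits the longest steps, and the following holds for it.

**Theorem 1.1.** ([10, Theorem 3.5]) *Let $E$ be 2-uniformly convex and uniformly smooth, with $J$ weakly sequentially continuous. Let $A$ be monotone and $L$-Lipschitz, and let $T:E\to E$ be relatively nonexpansive. Suppose that $0<\inf\lambda_n\le\sup\lambda_n<c_1/L$, $\limsup\alpha_n<1$, and*

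(B1) $VI(C,A)\cap F(T)\neq\emptyset$.

*Then Algorithm 1.2 converges weakly to a common solution.*

Condition (B1) is hard to verify, and a small error in the data can destroy it. Several older methods behave predictably when it fails. Alternating and averaged projections approach best approximation pairs or least-squares solutions when these exist [6, 7]. Hybrid projection methods in Hilbert spaces terminate or tend to infinity [3]. In Nakajo's method $\phi(x_n,x_1)$ is nondecreasing, so its iterates are never dense. This suggests two questions.

(Q1) How much of Theorem 1.1 survives if $VI(C,A)$ and $F(T)$ are only nonempty and close to each other?

(Q2) Can stronger damping, $\alpha_n\to1$, make up for the loss of (B1)?

The inequality defining $C_n$ is a sum of two inequalities, one for each problem, and their normals may cancel. So (1.2) is an extrapolated step, related to Pierra's method [14] and to the subgradient projector. Such steps are known to misbehave on infeasible problems. On the line, the subgradient projector [4] of $s^2+1$ is the classical chaotic Newton map. Orabona and D'Orazio [13] proved nonconvergence results for Polyak steps with an underestimated optimal value. We know of no earlier example in which such a method has a dense orbit in dimension greater than one.

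We answer both questions for constant $\lambda_n$. Let $E\ne\{0\}$ be separable, 2-uniformly convex and uniformly smooth, and let $\sum(1-\alpha_n)=\infty$. Theorem 3.2 gives a nearly consistent problem, depending on the parameters, on which almost every orbit of Algorithm 1.2 is dense in $E$. The divergence of this series is necessary for dense orbits with continuous data. It is also necessary for convergence on all consistent problems, so no usable choice of $\{\alpha_n\}$ avoids the phenomenon. Section 4 treats the other two algorithms and Pierra's step in Hilbert spaces.

The one-dimensional input, Lemma 2.2, belongs to the known theory of inner functions [1, 5, 9, 15]. Controlling distortion along curves is a standard idea in partially hyperbolic dynamics; see, for example, [8]. What is new here is the steering of the direction in every dimension, with estimates that stay uniform as $\alpha_n\to1$, and the realization of this dynamics by the algorithms.

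## 2. Preliminaries

Throughout, $E\ne\{0\}$ is separable, 2-uniformly convex and uniformly smooth. The normalized duality mapping $J:E\to E^*$ is then a homogeneous, norm-preserving homeomorphism, and $J^{-1}$ is the derivative of $\frac12\|\cdot\|^2$ on $E^*$. Put

$$\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2 .$$

There is $c_1>0$ with $\phi(x,y)\ge c_1\|x-y\|^2$ (see [12]). Since $\phi(x,y)+\phi(y,x)=2\langle x-y,Jx-Jy\rangle$, the mapping $J^{-1}$ is $1/c_1$-Lipschitz.

The generalized projection $\Pi_Dx$ minimizes $\phi(\cdot,x)$ over a nonempty closed convex set $D$.

**Lemma 2.1.** ([2]) *A point $\bar x\in D$ equals $\Pi_Dx$ if and only if $\langle\bar x-u,Jx-J\bar x\rangle\ge0$ for all $u\in D$. In that case $\phi(u,\bar x)\le\phi(u,x)$ for all $u\in D$.*

In particular, $c_1\|\Pi_Dx-\Pi_Dx'\|\le\|Jx-Jx'\|$.

A mapping $T$ is *relatively nonexpansive* [11] if $F(T)\neq\emptyset$, if $\phi(p,Tx)\le\phi(p,x)$ for all $x$ and all $p\in F(T)$, and if $x_n\rightharpoonup x$ and $x_n-Tx_n\to0$ imply $x\in F(T)$. Every strict contraction of a Hilbert space is relatively nonexpansive.

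Let $\mu$ be the Cauchy law $ds/(\pi(1+s^2))$. For $0<b\le\frac12$ we always write $a=1-b$, and we put

$$g_b(s)=as-b/s .$$

Direct computation gives

$$1+g_b(s)^2=(1+s^2)(a^2+b^2/s^2). \tag{2.1}$$

**Lemma 2.2.** *Let $g$ be a composition of maps $g_b$ whose parameters have sum $S$.*

(i) *$g$ preserves $\mu$. The image under $g$ of a fixed absolutely continuous law tends to $\mu$ in total variation as $S\to\infty$.*

(ii) *There is an absolute constant $S_0>0$ such that, for $S\ge S_0$, the image of $\mu|_{(0,\infty)}$ under $g$ is at least $\mu/8$.*

(iii) *If $\sum b_n=\infty$, then the sequence $s_{n+1}=g_{b_n}(s_n)$ is defined and dense in $\mathbb R$ for almost every $s_0$.*

*Proof.* The substitution $z=(s-i)/(s+i)$ turns $\mu$ into normalized arc length on the unit circle. It turns $g_b$ into $z(z+c)/(1+cz)$, where $c=1-2b$. For $|z|\le\frac12$ this has modulus at most $(1-2b/3)|z|$. So $g$ becomes a finite Blaschke product $B$ with $B(0)=0$ and $|B|\le e^{-2S/3}$ on $|z|\le\frac12$.

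The integral of $B^k$ vanishes for $k\neq0$, so $\mu$ is preserved. For $j\ge1$, the integral of $B^k\bar z^j$ vanishes unless $1\le k\le j$. In that case its modulus is at most $2^je^{-2S/3}$, by Cauchy's estimate. Hence, for a trigonometric polynomial $\Theta$, the image of $\Theta\mu$ has a $\mu$-density that is uniformly within $O_\Theta(e^{-2S/3})$ of $\int\Theta\,d\mu$. Approximation in $L^1$ gives (i).

For (ii), take $\Theta=(\sigma+\sigma^2)/2$ with $\sigma=2s/(1+s^2)=-\operatorname{Im}z$. It has mean $\frac14$, and $\Theta\le1_{(0,\infty)}$.

For (iii), only countably many orbits reach $0$. If a set of positive measure had orbits avoiding some open interval, then $\mu$ conditioned on this set would contradict (i). □

## 3. Main results

The simplest inconsistent problem can be analysed exactly.

**Theorem 3.1.** *Let $C=\{0\}$, $A=0$ and $T\equiv p$, where $\|p\|=1$. Start Algorithm 1.2, with any $\lambda_n$, at $s_0v$, where $\|v\|=1$. Then $x_n=s_nv$ with $s_n\in\mathbb R$.*

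(i) *If $\sum(1-\alpha_n)=\infty$, then $\{s_n\}$ is dense in $\mathbb R$ for almost every $s_0$. If moreover $s_0$ is random with a density, then the law of $s_n$ tends to $\mu$.*

(ii) *For every $\{\alpha_n\}$ and every $s\in\mathbb R$, the set of $s_0$ with $s_n\to s$ is null.*

*Pro.* Here $C_n=\{u:2\langle u,Jx_n\rangle\le\|x_n\|^2-1\}$, so $\Pi_{C_n}x_n=\frac12(1-\|x_n\|^{-2})x_n$ by Lemma 2.1. Steps with $\alpha_n=1$ do not move the point, and we discard them here and below. Then $s_{n+1}=g_{b_n}(s_n)$ with $b_n=(1-\alpha_n)/2$, and (i) follows from Lemma 2.2.

By invariance of $\mu$, the set of $s_0$ whose orbit eventually stays in an interval $U$ has $\mu$-measure at most $\mu(U)$. This gives (ii). □

These orbits stay on lines. We say that an algorithm *fills $E$* if, for every unit vector $v$ and Lebesgue almost every $s>0$, the sequence started at $sv$ is defined for all $n$ and is norm dense in $E$.

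**Theorem 3.2.** *Let $E\neq\{0\}$ be separable, 2-uniformly convex and uniformly smooth. Let $\lambda_n\equiv\lambda>0$ and $\alpha_n\in[0,1]$. The following are equivalent.*

(a) $\sum(1-\alpha_n)=\infty$.

(b) *For every $\varepsilon>0$ there are a monotone $\varepsilon$-Lipschitz $A:E\to E^*$ and a relatively nonexpansive $T:E\to E$ such that*

- *$\|JTx-JTx'\|\le\varepsilon\|Jx-Jx'\|$ for all $x,x'$;*
- *$F(T)$ is one point, $VI(E,A)\ne\emptyset$, and their distance lies in $(0,\varepsilon)$;*
- *Algorithm 1.2 with $C=E$ fills $E$.*

(c) *For some $C$, some continuous $A$ and $T$, and some $x_0$, Algorithm 1.2 generates a dense sequence.*

We first study a model iteration in $E^*$. Below, $K$ denotes varying constants that depend only on $c_1$. The number $R\ge2\cdot4^{S_0+1}$ is sufficiently large in terms of $c_1$.

For $\xi\neq0$ write $r=\|\xi\|$, $\ell=\log r$ and $\omega=\xi/r$. Given a smooth curve $V:\mathbb R\to E^*$, put

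$$W(\xi)=rV(\ell)-\xi/r^2,\qquad G_b(\xi)=a\xi+bW(\xi),\qquad \xi_{n+1}=G_{b_n}(\xi_n). \tag{3.1}$$

Here $0<b_n\le\frac12$ and $\sum b_n=\infty$. The *duration* of a set of steps is the sum of their $b_n$, and $\tau(m,n)=\sum_{m\le q<n}b_q$.

We call $V$ *admissible* if it is a finite or infinite sum $\sum_k\varepsilon_k\chi_kv_k$, with unit vectors $v_k$, having the following properties.

(V1) The smooth function $\chi_k:\mathbb R\to[0,1]$ is supported in a compact interval $Z_k$ of length $|Z_k|\ge2$. It equals $1$ on $Z_k$ except within distance $1$ of the ends, and $|\chi_k'|+|\chi_k''|\le100$.

(V2) $\min Z_1\ge2\log R+4$ and $\min Z_{k+1}\ge\max Z_k+4$.

(V3) $0<\varepsilon_k\exp\big(3K_0\sum_{i\le k}\varepsilon_i|Z_i|\big)\le2^{-k}R^{-2}$.

The constant $K_0$ is the one in (3.6) below, and depends only on $c_1$.

For admissible $V$ we have $G_b(\xi)=g_b(r)\omega$ when $r\le R^2$. For $r\ge R$ we have

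$$\|W\|\le2R^{-2}r,\qquad\|W'\|\le KR^{-2},\qquad \max\{\tfrac13,e^{-3b}\}\le\frac{\|G_b(\xi)\|}{r}\le1-\frac b2. \tag{3.2}$$

So, during a run of steps with $r\ge R$,

$$\text{the steps with $\ell$ in an interval of length $\Lambda$ have duration at most }2\Lambda+\tfrac12. \tag{3.3}$$

Fix a unit vector $\omega_0$ and let $\xi_0(t)=e^t\omega_0$ for $t\in\mathbb R$. A *cylinder of level $n$* is a component of the set of $t$ for which $\xi_0,\dots,\xi_n$ are nonzero.

**Lemma 3.3.** *Let $V$ be admissible.*

(i) *The function $\ell_n$ maps each cylinder of level $n$ diffeomorphically onto $\mathbb R$. On the cylinder, $|\ell_n'|\ge\frac12$, and $\log|\ell_n'|$ is a $3$-Lipschitz function of $\ell_n$.*

(ii) *On the part of a cylinder of level $n$ where $r_n\le R$, the direction $\omega_n$ varies by less than $\frac12$.*

(iii) *For almost every $t$, the orbit is defined for all $n$ and $|\ell_n'(t)|\to\infty$.*

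(iv) *If $t$ has density $1/(\pi\cosh t)$, then the laws of the $\ell_n$ are tight.*

*Proof.* On a cylinder, $\xi_n$ has a locally Lipschitz derivative, because $J^{-1}$ is Lipschitz. As $E^*$ is reflexive, second derivatives exist almost everywhere, and we work at such points. Put

$$P_n=\Big\|\frac{d\omega_n}{d\ell_n}\Big\|,\quad Q_n=\Big\|\frac{d^2\omega_n}{d\ell_n^2}\Big\|,\quad N_n=\Big|\frac{d\log|\ell_n'|}{d\ell_n}\Big|,\quad\psi_n=\frac{r_n}{4(1+r_n^2)} .$$

We cut the orbit into consecutive blocks. If a block starts with $r_n\le R^2$, it is a single *radial step*. Otherwise it is a *descent*, which lasts until $r\le R$ for the first time. Descents are finite by (3.2).

We show by induction that, at the start of each block, $\ell_n'\ne0$ and

$$P_n\le\psi_n,\qquad Q_n\le2\psi_n,\qquad N_n\le2+\psi_n. \tag{3.4}$$

At $n=0$ the three left sides vanish. There are four steps.

**Step 1.** Radial steps preserve (3.4).

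Here $\omega_{n+1}=\pm\omega_n$ and $\ell_{n+1}=f(\ell_n)$, where $f(\ell)=\log|g_b(e^\ell)|$. We have $f'(\ell)=\coth(\ell-\frac12\log\frac ba)$. Thus $\gamma=|f'|>1$ and $|f''|=\gamma^2-1$. By (2.1),

$$\frac{\gamma\psi_{n+1}}{\psi_n}=\frac{ar_n^2+b}{a^2r_n^2+b^2}\ge1 .$$

The chain rule gives

$$P_{n+1}=\frac{P_n}\gamma,\qquad Q_{n+1}\le\frac1\gamma\Big(\frac{Q_n}\gamma+(1-\gamma^{-2})P_n\Big),\qquad N_{n+1}\le\frac{N_n}\gamma+1-\gamma^{-2}. \tag{3.5}$$

Since $2/\gamma+1-\gamma^{-2}\le2$, (3.4) persists. The quantity $(1+\psi_n)|\ell_n'|$ does not decrease in this step.

**Step 2.** Descents preserve (3.4).

Let a descent start at time $n$, and let dots denote derivatives with respect to $\ell_n$. Put

$$D_q=\dot\xi_q-\xi_q,\qquad Y_q=\frac{\|D_q\|+\|\dot D_q\|}{r_q},\qquad\nu=r^{-2}+\|V'(\ell)\|+\|V''(\ell)\|.$$

Then $Y_n\le2P_n+Q_n\le1/r_n$. Since $W'(\xi)\xi-W(\xi)=rV'(\ell)+2\xi/r^2$,

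$$D_{q+1}=a_qD_q+b_q\big[W'(\xi_q)D_q+r_qV'(\ell_q)+2\xi_q/r_q^2\big].$$

The operator $W'$ has norm at most $K(\|V\|+\nu)$ and pointwise Lipschitz constant at most $K(\|V\|+\nu)/r$. The vector $rV'+2\xi/r^2$ has norm at most $K\nu r$ and pointwise Lipschitz constant at most $K\nu$. Also $r_{q+1}\ge(a_q-b_q(\|V\|+\nu))r_q$. Hence, as long as $Y_q\le1$,

$$Y_{q+1}\le\big(1+K_0b_q\|V(\ell_q)\|\big)Y_q+K_0b_q\nu_q . \tag{3.6}$$

The constant $K_0$ depends only on $c_1$, since this estimate needs only $\|V\|+\nu\le\frac14$.

Let $\Phi_q$ be the product of the factors $1+K_0b\|V\|$ from time $q$ to the end of the descent. By (3.3), (V2) and $\|V\|\le R^{-2}$,

$$\Phi_q\le2\max\{1,r_q/R^2\},\qquad\text{and}\qquad \Phi_q\le\exp\Big(3K_0\sum_{i\le k}\varepsilon_i|Z_i|\Big)\ \text{ if }\ell_q\in Z_k .$$

The first bound and (3.3) give $Y_n\Phi_n\le2R^{-2}$ and $\sum b_qr_q^{-2}\Phi_q\le KR^{-2}$. In $Z_k$ the derivatives of $V$ are supported in two unit intervals. So the second bound, (3.3) and (V3) give

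$$\sum_q b_q\big(\|V'(\ell_q)\|+\|V''(\ell_q)\|\big)\Phi_q\le KR^{-2}.$$

Iterating (3.6), we find $Y_q\le KR^{-2}<1$ throughout the descent, including its end.

With $u_q=J^{-1}\omega_q$ we have

$$\dot\ell_q=1+\langle u_q,D_q\rangle/r_q,\qquad\dot\omega_q=(D_q-\langle u_q,D_q\rangle\omega_q)/r_q .$$

Thus $|\dot\ell_q-1|$, $|\ddot\ell_q|$, $\|\dot\omega_q\|$ and $\|\ddot\omega_q\|$ are all at most $KY_q$. As $\psi_n\le R^{-2}$, this yields

$$|\dot\ell_q-1|,\ P_q,\ Q_q\le KR^{-2},\qquad N_q\le2+KR^{-2}. \tag{3.7}$$

At the end of the descent $R/3\le r\le R$, so $\psi\ge1/(8R)$ and (3.4) holds again. For the same reason, the descent multiplies $(1+\psi)|\ell'|$ by at least $1+1/(16R)$.

**Step 3.** Assertions (i)–(iii) hold.

Steps 1 and 2 give $|\ell_n'|\ge\frac12$ and $N_n\le3$ at all times. The first bound holds everywhere on a cylinder, by continuity.

Suppose that $\ell_n$ maps a cylinder onto $\mathbb R$. The cylinder splits in two at $r_n^2=b_n/a_n$. On each part, $f(\ell_n)$ ranges over $\mathbb R$ and $\ell_{n+1}-f(\ell_n)$ is bounded. This proves (i), and shows that only countably many orbits reach $0$.

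A time with $r_n\le R$ starts a block. So (ii) follows from (3.4) and $\int\psi\,d\ell=\pi/8$.

By (i) and Lemma 2.2(iii), almost no orbit stays eventually in $\{r\le R^2\}$. So almost every orbit has infinitely many descents, which proves (iii).

**Step 4.** Assertion (iv) holds.

Let $\rho_n$ be the density of $\ell_n$. By (i), the contribution of each cylinder has a $5$-Lipschitz logarithm. The same is then true of $\rho_n$, and so $\rho_n\le\frac52$.

We claim that $\rho_n(\ell)\cosh\ell\le3R^2$ for $r\le R^2$. This is clear for $n=0$, and for $R^2/3\le r\le R^2$. Smaller values of $r$ are reached only by radial steps, and $f$ preserves the density $1/\cosh\ell$ by Lemma 2.2(i). The claim follows by induction. Hence

$$\Pr(r_n<\delta)\le6R^2\delta\qquad(0<\delta\le1).$$

For $H\ge R$, the event $r_{n+1}>H$ requires $r_n>H/(1-b_n/2)$ or $r_n<b_n/H$. Induction now gives $\Pr(r_n>H)\le12R^2/H$. □

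We now choose $V$. An orbit that passes close to the origin is thrown far out, and $V$ turns it on the way back.

**Lemma 3.4.** *For every sequence $b_n\in(0,\frac12]$ with $\sum b_n=\infty$, there is an admissible $V$ with the following property. For every unit vector $\omega_0$ and almost every $t$, the orbit (3.1) of $e^t\omega_0$ is dense in $E^*$.*

*Proof.* Choose open balls $B_k$, with centres $z_k$ and radii $\delta_k\le\min\{1,\|z_k\|/2\}$, such that every nonempty open set contains one of them. The $k$-th term of $V$ will serve $B_k$.

Suppose that $k-1$ terms have been chosen. Fix $h\ge2\log R$ larger than $\log\|z_k\|$ and than all points of the earlier intervals $Z_i$.

**Step 1.** There are $\ell^*\in[h+1,h+3]$, a unit vector $v_k$, a number $\eta\in(0,\frac12]$ and an infinite set $\mathcal J$ such that

$$j\in\mathcal J,\quad|\ell_j-\ell^*|\le\eta,\quad\|\omega_j-v_k\|\le\eta\quad\Longrightarrow\quad\text{the orbit later enters }B_k, \tag{3.8}$$

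however $V$ is continued on $[h+4,\infty)$.

For the moment, use only the first $k-1$ terms. Every $\zeta\ne0$ has a preimage $\xi$ under $G_b$ with $\|\zeta\|\le(1-b/2)\|\xi\|$. For $\|\zeta\|\le R^2/3$, take the preimage on the same ray. For larger $\zeta$, take the fixed point of $\xi\mapsto(\zeta-bW(\xi))/a$. By (3.2), this map is a contraction of the closed ball with centre $\zeta/a$ and radius $\|\zeta\|/2$. In both cases $\xi\in\operatorname{span}\{\zeta,v_1,\dots,v_{k-1}\}$.

For large $n$, pull $z_k$ back from time $n$ in this way until the logarithm of the norm first reaches $h+1$. Call the resulting time $j(n)$ and the resulting point $\zeta_n$. By (3.2), $\log\|\zeta_n\|\le h+3$. The durations $\tau(j(n),n)$ are bounded, so $j(n)\to\infty$.

On the ball of radius $\delta_k$ about any point of this backward orbit, $G_b$ is $(1+K'b)$-Lipschitz, with $K'$ independent of $n$. So there is $\delta>0$, independent of $n$, with the following property. An orbit within $\delta$ of $\zeta_n$ at time $j(n)$ stays closer than $\delta_k$ to the backward orbit, and lies in $B_k$ at time $n$. Meanwhile it has $\ell<h+4$, so later terms of $V$ do not affect it.

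The $\zeta_n$ are bounded and lie in a finite-dimensional space. Let $e^{\ell^*}v_k$ be the limit of a subsequence. A tail of the corresponding times $j(n)$ and a small $\eta$ give (3.8).

**Step 2.** The $k$-th term can be chosen admissibly.

Put

$$S=10+\frac8{\varepsilon_k\eta},\qquad Z_k=[h+4,\;h+3S+14].$$

Then $\varepsilon_k|Z_k|=40\varepsilon_k+24/\eta$ stays bounded as $\varepsilon_k\to0$. So (V3) holds for small $\varepsilon_k$. This completes the recursion, and from now on $V$ is the full sum.

**Step 3.** Fix $k$ and $\omega_0$. There are $c>0$ and infinitely many $m$ with the following property. On every cylinder of level $m$, the values of $r_m$ whose orbits enter $B_k$ have $\mu$-measure at least $c$.

For large $j\in\mathcal J$, choose $m$ with

$$S+S_0+2\le\tau(m,j)\le S+S_0+3.$$

These $m$ tend to infinity with $j$. Fix a cylinder of level $m$ and parametrize it by $r_m$. By Lemma 3.3(ii), there is a sign $\vartheta$ such that

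$$\langle J^{-1}v_k,\vartheta\omega_m\rangle\ge-\tfrac12\quad\text{whenever }r_m\le R. \tag{3.9}$$

Put $s_m=r_m$ and $s_{q+1}=g_{b_q}(s_q)$. Consider the indices $i$ with $S_0\le\tau(m,i)\le S_0+1$. Their $b_i$ sum to at least $\frac12$.

A *launching interval* of index $i$ is a maximal interval of values $r_m$ on which $s_m,\dots,s_{i+1}$ are nonzero, $s_i^2<b_i/a_i$, and $s_{i+1}$ has sign $\vartheta$. On such an interval, (2.1) and $a\ge4^{-b}$ give

$$|s_q|\le\sqrt2\cdot4^{S_0+1}\le R\qquad(m\le q\le i). \tag{3.10}$$

Hence $\xi_q=s_q\omega_m$ for $m\le q\le i+1$. The interval is therefore a cylinder of level $i+1$, and $\omega_{i+1}=\vartheta\omega_m$ on it.

Inside it, take the cylinder of level $j$ on which $r_q^2>b_q/a_q$ for $i<q<j$. Call its part with $|\ell_j-\ell^*|\le\eta$ the *good part*. There the norms decrease from time $i+1$ to time $j$, so these steps belong to one descent, which starts at time $i+1$. Since $S\le\tau(i+1,j)\le S+3$, (3.2) gives

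$$h+\tfrac12\le\ell_q\le h+3S+13\qquad(i<q\le j).$$

By (3.3), the steps with $\chi_k(\ell_q)=1$ have duration at least $S-10$.

During these steps $\xi_q$ is a positive multiple of $\omega_{i+1}+\sigma_qv_k$, where $\sigma_{i+1}=0$ and

$$\sigma_{q+1}=\sigma_q+\frac{b_q\varepsilon_k\chi_k(\ell_q)}{a_q-b_q/r_q^2}\,\|\omega_{i+1}+\sigma_qv_k\|.$$

By (3.9), the last norm is at least $\max\{1-\sigma_q,\sigma_q-\frac12\}\ge\frac14$. So $\sigma_j\ge\varepsilon_k(S-10)/4=2/\eta$, and $\|\omega_j-v_k\|\le2/\sigma_j\le\eta$. By (3.8), all orbits of the good part enter $B_k$.

It remains to measure the good parts. By Lemma 3.3(i) and (3.7), the image of a good part under $\ell_{i+1}$ is a subinterval of $[0,\max Z_k]$ of length at least $\eta$.

The $\mu$-density of $\ell_m$ has a $1$-Lipschitz logarithm. Along one branch of a radial step, the logarithmic derivative of a density obeys the last inequality of (3.5), and this inequality preserves the bound $2$. So on a launching interval the density of $\ell_{i+1}$ has a $2$-Lipschitz logarithm. Consequently the good part has at least $\eta e^{-2\max Z_k}$ times the measure of the part where $1\le|s_{i+1}|\le2$.

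For fixed $i$, the union of the latter parts is the set where $-\vartheta s_i$ lies between

$$\frac{2b_i}{2+\sqrt{4+4a_ib_i}}\qquad\text{and}\qquad\frac{2b_i}{1+\sqrt{1+4a_ib_i}} .$$

This subinterval of $(0,1)$ has length at least $b_i/4$. By Lemma 2.2(ii), the union has measure at least $b_i/(64\pi)$.

Good parts with different indices are disjoint, by (3.10) and because $|s_{i+1}|>R$ on them. Summing over $i$ gives the assertion, with $c=\eta e^{-2\max Z_k}/(128\pi)$.

**Step 4.** Almost every orbit enters $B_k$.

Suppose that the set $\Omega$ of $t$ whose orbits avoid $B_k$ has positive measure. By Lemma 3.3(iv) and Fatou's lemma, $\liminf|\ell_m(t)|<\infty$ along the times $m$ of Step 3, for almost every $t$. Choose a Lebesgue density point $t_0$ of $\Omega$ with this property and with $|\ell_n'(t_0)|\to\infty$.

Take $\Lambda$ so large that $|\ell_m(t_0)|\le\Lambda$ for infinitely many of these $m$, and that $\mu\{r>0:|\log r|>\Lambda\}\le c/2$. For such $m$, let $I_m$ be the part of the level $m$ cylinder of $t_0$ where $|\ell_m|\le\Lambda$.

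By Lemma 3.3(i), $|\ell_m'|$ varies on $I_m$ by a factor of at most $e^{6\Lambda}$. So the intervals $I_m$ shrink to $t_0$. By Step 3, a fraction at least $ce^{-6\Lambda}/(4\Lambda)$ of each $I_m$ lies outside $\Omega$. This contradicts the choice of $t_0$. As there are only countably many $B_k$, the lemma follows. □

*Proof of Theorem 3.2.* Clearly (b) implies (c). Steps 1–3 show that (a) implies (b). Put $b_n=(1-\alpha_n)/2$, and take $V$ from Lemma 3.4, with $R$ large in terms of $c_1$ and $\varepsilon$.

**Step 1.** We choose $A$ and describe the available half-spaces.

Fix a unit vector $p\in E$ and a number $M\ge\max\{4/c_1,1/(\lambda\varepsilon)\}$. Put

$$Ax=\lambda^{-1}\theta(\langle x,Jp\rangle)Jp,\qquad\theta(s)=\min\{1,\max\{0,1+s/M\}\}.$$

Then $A$ is monotone and $\varepsilon$-Lipschitz, and $VI(E,A)=\{x:\langle x,Jp\rangle\le-M\}$.

Suppose that $Tx=w$. Put $\xi=Jx$, $y=J^{-1}(Jw-\lambda Aw)$ and $\zeta=Jw-\lambda Ay$. Expanding $\phi$, we find that the set used by Algorithm 1.2 at $x$ is

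$$\{u:2\langle u,\xi-\zeta\rangle\le r^2-H\},\qquad H=\|w\|^2-2\lambda\langle y,Ay\rangle. \tag{3.11}$$

The map $Jw\mapsto\lambda Ay$ is bounded by $1$ and is $\frac12$-Lipschitz. So $Jw\mapsto\zeta$ is a bijection of $E^*$ with a $2$-Lipschitz inverse, and we may regard $w$ and $H$ as functions of $\zeta$. They satisfy $w(0)=p$, $H(0)=1$ and

$$|H(\zeta)-H(\zeta')|\le K(1+\|\zeta\|+\|\zeta'\|)\|\zeta-\zeta'\|. \tag{3.12}$$

**Step 2.** We choose $\zeta=\zeta(\xi)$ so that the projection of $x\neq0$ onto (3.11) is $\bar x=\frac12J^{-1}(\xi+W)$.

By Lemma 2.1, it suffices that $\xi-\zeta=\kappa(\xi-W)$ with $\kappa>0$, and that $\bar x$ lies on the boundary of (3.11). For $r\le R^2$, both conditions hold with $\zeta=0$ and $\kappa=r^2/(1+r^2)$. For $r\ge R$, the boundary condition reads

$$\kappa=\frac{1-r^{-2}H\big((1-\kappa)\xi+\kappa W\big)}{\Delta},\qquad\Delta=\frac{\|\xi+W\|^2-2\langle J^{-1}(\xi+W),W\rangle}{r^2}. \tag{3.13}$$

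By (3.2) and the Lipschitz continuity of $J^{-1}$, the function $r^2(\Delta-1)$ has modulus at most $Kr^2/R^2$ and pointwise Lipschitz constant at most $Kr/R^2$. For $|\kappa-1|\le1/R$, the argument of $H$ has norm at most $2r/R$, and its pointwise Lipschitz constant in $\xi$ is at most $2/R$.

By (3.12), the right side of (3.13) therefore has three properties. It is within $K/R^2$ of $1$, it is $K/R$-Lipschitz in $\kappa$, and its pointwise Lipschitz constant in $\xi$ is at most $K/(R^2r)$.

The contraction principle gives a unique solution with $|\kappa-1|\le1/R$. This solution satisfies $|\kappa-1|\le K/R^2$, and its pointwise Lipschitz constant is at most $K/(R^2r)$. By uniqueness it equals $r^2/(1+r^2)$ for $R\le r\le R^2$. So $\zeta=(1-\kappa)\xi+\kappa W$, with $\zeta(0)=0$, vanishes for $r\le R^2$ and is $K/R^2$-Lipschitz on $E^*$.

**Step 3.** The mapping $Tx=w(\zeta(Jx))$ has the required properties.

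By Step 2, $\|JTx-JTx'\|\le KR^{-2}\|Jx-Jx'\|$, and $Tx=p$ for $\|x\|\le R^2$. For $\|x\|>R^2$ we have $\|Tx\|\le1+K\|x\|/R^2\le\|x\|-2$, and so

$$\phi(p,Tx)\le(1+\|Tx\|)^2\le(\|x\|-1)^2\le\phi(p,x).$$

If $x_n-Tx_n\to0$, then eventually $\|x_n\|\le R^2$, and so $x_n\to p$. Hence $T$ is relatively nonexpansive and $F(T)=\{p\}$.

There is no common solution, so the algorithm never stops. By Step 2, (1.2) reads $Jx_{n+1}=G_{b_n}(Jx_n)$. Since $J$ is a homogeneous homeomorphism, Lemma 3.4 shows that the algorithm fills $E$.

Finally, replace $A$ and $T$ by $\sigma A(\cdot/\sigma)$ and $\sigma T(\cdot/\sigma)$, with $\sigma>0$. This dilates the orbits and keeps the Lipschitz bounds. The distance between the two solution sets becomes $\sigma(M+1)$, which is less than $\varepsilon$ for small $\sigma$.

**Step 4.** Condition (c) implies (a).

A dense sequence is not constant. So at one of its terms $x$, the inequality defining $C_n$ has a nonzero normal. The normal and the constant term depend continuously on the current point. Hence, on a neighbourhood of $x$, the half-spaces contain points of uniformly bounded norm. By Lemma 2.1 the projections are bounded there too.

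So there are a ball $U$ about $Jx$ and a constant $K'$ such that $\|Jx_{n+1}-Jx_n\|\le K'(1-\alpha_n)$ whenever $Jx_n\in U$. A dense sequence enters the concentric ball of half the radius at arbitrarily late times. If $\sum(1-\alpha_n)<\infty$, it then stays in $U$ forever, which is impossible. □

**Remark 3.5.** In (b), the starting points with dense orbits form a dense $G_\delta$ set, because the iteration maps are continuous away from $0$. If $\dim E<\infty$, they have full Lebesgue measure, by polar coordinates.

**Remark 3.6.** Suppose that $J$ is weakly sequentially continuous, as it is in Hilbert spaces and in finite dimensions. If $\limsup\alpha_n<1$ and $\varepsilon<c_1/\lambda$, our example satisfies every hypothesis of Theorem 1.1 except (B1). Yet every point of $E$ is a strong cluster point of almost every orbit. This answers (Q1).

**Remark 3.7.** For the consistent data $C=\{0\}$, $A=0$, $T=0$, Algorithm 1.2 gives $x_{n+1}=\frac12(1+\alpha_n)x_n$. So (a) is necessary for convergence on all consistent problems. With Theorem 3.2, this answers (Q2) in the negative.

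## 4. Deduced results

In a Hilbert space, Lemma 3.4 applies to all three algorithms.

**Theorem 4.1.** *Let $E\ne\{0\}$ be a separable Hilbert space. Let $\lambda_n\equiv\lambda>0$, $\beta_n\equiv\beta\in(0,1)$, $\sum(1-\alpha_n)=\infty$ and $0<\varepsilon<1$. For each of Algorithms 1.1–1.3 there are a monotone $\varepsilon$-Lipschitz $A$ and an $\varepsilon$-Lipschitz $T$ such that the algorithm with $C=E$ fills $E$. The sets $VI(E,A)$ and $F(T)$ are nonempty, and their distance lies in $(0,\varepsilon)$.*

*Proof.* Algorithm 1.2 is covered by Theorem 3.2. Put $(\beta',\beta'')=(1,1)$ for Algorithm 1.1 and $(\beta',\beta'')=(\beta,1-\beta)$ for Algorithm 1.3. The constants $K$ may now depend on $\beta$. Take $V$ from Lemma 3.4 for $b_n=\beta'(1-\alpha_n)/2$ and large $R$.

Choose $q$ with $\|q\|=3R^2$, and define

$$e(x)=\lambda Ax=\frac{\beta'}{\sqrt{\beta''}}\cdot\frac{x-q}{\max\{\|x-q\|,R^2\}},\qquad y=x-e(x),\qquad m=e(x)-e(y).$$

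The map $e$ is a positive multiple of the projection of $x-q$ onto a ball. So $A$ is monotone, and $VI(E,A)=\{q\}$. Both $e$ and $m$ are $K/R^2$-Lipschitz, and $\|m\|\le K/R^2$. Put

$$\Gamma=\big(\beta''^2\|m\|^2+\beta''\|e\|^2-2\beta''\langle e,m\rangle\big)/\beta'^2 .$$

This function is bounded by $K$ and is $K/R^2$-Lipschitz. For $r=\|x\|\le R^2$ we have $m=0$ and $\Gamma=1$.

Let $z$ be the point $z_n$ that the algorithm computes at $x$, and put $d=x-z-\beta''m$. The set $C_n$ is

$$\{u:\;2\langle u-x,d\rangle+\|d\|^2+2\beta''\langle d,m\rangle+\beta'^2\Gamma\le0\}.$$

Let $s=x-W(x)$ and $d=\beta'\kappa s$ with $\kappa>0$. The projection of $x$ onto this set is $x-\beta's/2$, provided that

$$\kappa=1-\frac{2(\beta''/\beta')\langle s,m\rangle+\Gamma/\kappa}{\|s\|^2}. \tag{4.1}$$

For $0<r\le R^2$, this holds with $\kappa=r^2/(1+r^2)$, which gives $d=\beta'x$. For $r\ge R$, the right side of (4.1) is a contraction of $[\frac12,\frac32]$. It is within $K/R^2$ of $1$, and its pointwise Lipschitz constant in $x$ is at most $K/(R^2r)$. As in Step 2 of the proof of Theorem 3.2, we obtain a function $d$ such that $d-\beta'x$ is $K/R^2$-Lipschitz and vanishes for $r\le R^2$.

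We produce this $d$ by defining

$$Ty=x-d-m\quad\text{(Algorithm 1.1)},\qquad\beta Tx=\beta x-d+(1-\beta)(e-m)\quad\text{(Algorithm 1.3)}.$$

The first definition is legitimate because $x\mapsto y$ is a bijection with a $2$-Lipschitz inverse. In both cases $T$ is $K/R^2$-Lipschitz and $\|T0\|\le K$, so its fixed point is not $q$.

Now (1.2) reads $x_{n+1}=G_{b_n}(x_n)$. Lemma 3.4 and a dilation finish the proof. □

**Remark 4.2.** In the example for Algorithm 1.2 with small $\varepsilon$, the map $x\mapsto Tx-\lambda ATx$ is a strict contraction. So the plain iteration $x_{n+1}=y_n$ converges linearly on the same data. The dense orbits come from the half-space step.

The same construction applies to Pierra's extrapolated parallel step [14], with firmly nonexpansive mappings in place of projections.

**Theorem 4.3.** *Let $E\ne\{0\}$ be a separable Hilbert space, and let $\gamma_n\in(0,1]$ with $\sum\gamma_n=\infty$. There are firmly nonexpansive strict contractions $U_+$ and $U_-$ such that the following iteration fills $E$, where $U=(U_++U_-)/2$:*

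$$x_{n+1}=x_n+\gamma_n\frac{\|U_+x_n-x_n\|^2+\|U_-x_n-x_n\|^2}{2\|Ux_n-x_n\|^2}\,(Ux_n-x_n).$$

*Proof.* Take $V$ for $b_n=\gamma_n/2$ and large $R$. Solve (4.1) with $\beta'=1$, $m=0$ and $\Gamma=1$, and put $d=\kappa s$. Then $I-d$ is a strict contraction.

Fix a unit vector $p$ and let $U_\pm x=x-\frac12d(x)\pm\frac12p$. Each $U_\pm$ is the average of $I$ and a strict contraction, so it is a firmly nonexpansive strict contraction. By (4.1), the iteration becomes

$$x_{n+1}=x_n-\frac{\gamma_n}2\big(1+\|d(x_n)\|^{-2}\big)d(x_n)=G_{b_n}(x_n),$$

and Lemma 3.4 applies. □
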